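# TRACE NORM, DISORDER, AND MEMORY IN ISING SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which feature of an interaction matrix decides how many bits a sequential sampler must carry when a total-variation error $\varepsilon$ is allowed? For zero-field Ising models of spectral width at most $1-\gamma$, and for small $\varepsilon$, we show that it is a trace norm. Take the largest trace norm of a block crossing a cut of the output order, and minimize it over small Frobenius perturbations of the matrix. This quantity bounds the optimal memory from both sides, up to polylogarithmic factors and additive terms. The perturbation radius is of order $\varepsilon$ in the upper bound and $\sqrt\varepsilon$ in the lower bound. For the Curie–Weiss ferromagnet diluted on $G(n,p)$, with $(\log n)/n\ll p\le p_0<1$, we obtain bounds that match up to constants. With high probability, the memory at small fixed error is $\Theta(\sqrt{n/p})$ bits, at any fixed positive inverse temperature and in every output order. Deleting half of the bonds at random, and doubling the rest, thus raises the memory from at most $\frac14\log_2n+O(1)$ bits to order $\sqrt n$, while the mutual information across every cut remains $O(\log n)$. Only retained states are counted, and computation is free.

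## 1 INTRODUCTION

A sampler that writes spins one at a time, and cannot reread them, must carry all dependence between written and unwritten spins in its state. Anonymous (2026) measured this cost for rank-one interactions. There, exact sampling is governed by the rank of a cut matrix. At fixed error the Curie–Weiss ferromagnet is much cheaper: it takes $O(1)$ bits away from criticality and $\frac14\log_2n+O(1)$ bits at criticality. That classification survives small changes to the weights of the spins.

Such changes keep the interaction at rank one. Suppose that we disturb the bonds instead, deleting each with probability one half and doubling those that remain. The matrix moves by $O(n^{-1/2})$ in operator norm, and the limiting free energy does not change (Bovier and Gayrard, 1993). Does the fixed-error classification survive? More generally, what takes the place of rank when error is allowed?

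The classification does not survive, and mutual information does not detect its failure. A weak mode of strength $s$ across a cut contributes about $s^2$ to the mutual information, but reproducing it takes about $s$ bits. Memory therefore follows the sum of the singular values of the coupling block. In the example there are order $n$ modes of strength $n^{-1/2}$.

A sequential generator adds two difficulties to this one-cut picture. The auxiliary field that decouples one cut creates new interactions on both of its sides. Also, errors that are negligible at each cut may accumulate along the sequence.

**Contributions.** First, we characterize small-error memory, up to polylogarithmic losses and a change of smoothing radius, for every zero-field model of spectral width at most $1-\gamma$. Second, we determine the order of the memory of the diluted Curie–Weiss model in the range above, including the critical point and the ordered phase. Third, we compute the memory exponent of a hierarchical spin glass. In part of its parameter range the generator needs polynomially many bits, although each cut by itself needs only a bounded number.

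**Relation to prior work.** The generator model is the small-space source of Kamp et al. (2011), whose sampling power is studied by Chattopadhyay et al. (2022). Recent memory bounds treat exact-support generation under conservation laws (Zhang and Alanwar, 2026) and autoregressive networks whose state is determined by the output (Qian and Wang, 2026). We know of no earlier two-sided bound for Ising interactions of unrestricted rank.

The contrast between $s$ and $s^2$ is known from Wyner's common information (Wyner, 1975; Yu and Tan, 2022). For Gaussian vectors it is visible in the formula $\frac12\sum_i\log\frac{1+s_i}{1-s_i}$ in terms of canonical correlations (see Sula and Gastpar, 2019). A $\sqrt n$ cost of weak correlations also appears in sampling disjoint sets (Ambainis et al., 2003). For Ising models, Eldan and Gross (2018) and Eldan (2020) give decompositions into approximately product measures, and the latter bounds the mean-field error by Schatten norms. These are upper bounds for a weaker notion of approximation than total variation.

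Several tools are borrowed. Gaussian decoupling is due to Hubbard (1959), and the log-concavity of the resulting field is used by Bauerschmidt and Bodineau (2019). Soft covering goes back to Wyner; we use its one-shot form (Hayashi, 2006; Cuff, 2013), with codebooks attached to intervals as in Vellambi et al. (2018). Our rectangle estimate is in the spirit of lower bounds for gap Hamming distance (Sherstov, 2012). Two-sided variance bounds for quadratic forms are used in robust learning by Diakonikolas et al. (2021). The main steps added here are a factorization whose cost does not compound along a tree, a converse that treats all cuts together, and a trace-norm comparison of couplings with covariances.

## 2 Interface and main results

For a symmetric $n\times n$ matrix $J$ and $b\in\mathbb R^n$, let
$$P_{J,b}(x)\propto\exp\{\tfrac12x^\top Jx+b^\top x\},\qquad x\in\{-1,+1\}^n,$$
and put $P_J=P_{J,0}$. The diagonal of $J$ does not affect the law. The *spectral width* of $J$ is $\lambda_{\max}(J)-\lambda_{\min}(J)$. Let $\mathcal J_\gamma$ be the set of symmetric, zero-diagonal matrices of spectral width at most $1-\gamma$.

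We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|\cdot|$ for Euclidean length. Throughout, $D=\lceil\log_2n\rceil$ and other logarithms are natural.

**Definition 1** (Generator; Anonymous, 2026). A generator starts in a fixed state $S_0$. At step $t=1,\dots,n$ it draws an output $X_t$ and a state $S_t$ from a kernel depending only on $t$ and $S_{t-1}$. Its width is $\max_t|\operatorname{supp}S_t|$. The least width of a generator whose output law is within total variation $\varepsilon$ of $P$ is $K_\varepsilon(P)$, and $B_\varepsilon(P)=\lceil\log_2K_\varepsilon(P)\rceil$.

Let $J_{LR}$ denote the submatrix with rows $L$ and columns $R$. Define
$$N(J)=\max_{1\le t<n}\|J_{\{1,\dots,t\},\{t+1,\dots,n\}}\|_*,\qquad N_\delta(J)=\min_{\|J'-J\|_F\le\delta}N(J'),$$
where $J'$ is symmetric with zero diagonal. Computing $N_\delta$ is a convex program. A single perturbation must serve all cuts.

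**Theorem 2** (Trace-norm law). *For every $\gamma\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that, for all $n\ge2$, $J\in\mathcal J_\gamma$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac cD\,N_{C\sqrt\varepsilon}(J)-C\log\frac n\varepsilon\;\le\;B_\varepsilon(P_J)\;\le\;CD^2N_{c\varepsilon}(J)+CD\log\frac n\varepsilon. \tag{1}$$

In particular, a sequence of models in $\mathcal J_\gamma$ has polylogarithmic memory at every fixed error if and only if $N_\delta$ is polylogarithmic for every fixed $\delta>0$.

**Theorem 3** (Diluted Curie–Weiss model). *Fix $\beta>0$ and $p_0<1$. Let $p=p_n\le p_0$ satisfy $np/\log n\to\infty$, and let $J$ be $\beta/(np)$ times the adjacency matrix of $G(n,p)$. There is $\varepsilon_1=\varepsilon_1(\beta,p_0)>0$ such that, for each fixed $0<\varepsilon\le\varepsilon_1$, with probability tending to one,*
$$c\sqrt{n/p}\le B_\varepsilon(P_J)\le C\sqrt{n/p} \tag{2}$$
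*holds simultaneously for all orderings of the vertices. Here $c,C>0$ depend only on $\beta,p_0,\varepsilon$. If $p\to0$, every fixed $\varepsilon\in(0,1)$ is allowed. On the same event, the mutual information between any set of spins and its complement is $O(1/p+\log n)$.*

**Corollary 4** (A hierarchical spin glass). *Fix $\sigma\in(\frac12,\frac32)$, put $a_\sigma=(1-2^{1/2-\sigma})/4$, and let $n=2^D$. Couple the two halves of each dyadic interval of length $2s$ by $a_\sigma s^{-\sigma}$ times an $s\times s$ Hadamard matrix. For each sufficiently small fixed $\varepsilon$,*
$$B_\varepsilon(P_J)=n^{\alpha+o(1)},\qquad \alpha=\Big(\frac32-\sigma\Big)\min\Big\{1,\frac1{2\sigma-1}\Big\}.$$
*If $\sigma>1$, then for each cut, $P_J$ is within $\varepsilon$ of a mixture of $O_{\sigma,\varepsilon}(1)$ laws that are independent across that cut.*

Table 1: Memory in bits at small fixed error. The first two rows are from Anonymous (2026), whose critical lower bound is stated for even $n$.

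| Model | $B_\varepsilon$ |
|---|---|
| Curie–Weiss, $0<\beta\ne1$ | $O(1)$ |
| Curie–Weiss, $\beta=1$ | $\frac14\log_2n+O(1)$ |
| Diluted as in Theorem 3, any $\beta>0$ | $\Theta(\sqrt{n/p})$ |
| Hierarchical, $\frac12<\sigma\le1$ | $n^{3/2-\sigma+o(1)}$ |
| Hierarchical, $1\le\sigma<\frac32$ | $n^{(3-2\sigma)/(4\sigma-2)+o(1)}$ |

## 3 Generation: a stack of auxiliary fields

Halve $\{1,\dots,n\}$ repeatedly, as evenly as possible, to obtain a binary tree of intervals of depth $D$. An internal node $I$ has children $I_-$ and $I_+$. The blocks $I_-\times I_+$ partition the pairs $i<j$.

If $X\sim P_{J,b}$, $A\succeq0$, and $g$ is an independent standard Gaussian vector, Bayes' rule gives
$$z=A^{1/2}X+g\quad\Longrightarrow\quad X\mid z\ \sim\ P_{J-A,\;b+A^{1/2}z}. \tag{3}$$
To remove a cross block $B$, one can take $A$ to be
$$\widehat B=\begin{pmatrix}(BB^\top)^{1/2}&B\\B^\top&(B^\top B)^{1/2}\end{pmatrix}\succeq0,\qquad\operatorname{tr}\widehat B=2\|B\|_*,\quad\|\widehat B\|=2\|B\|.$$
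Its diagonal blocks become new interactions, which later nodes must cancel. Losing a constant factor at each level would cost a power of $n$. An asymmetric cancellation avoids this.

**Lemma 5** (Tree factorization). *For every symmetric $J$ there are matrices $A_I\succeq0$, indexed by internal nodes and supported on $I\times I$, such that $\sum_IA_I-J$ is diagonal and $\operatorname{tr}A_I\le(D+1)N(J)$.*

*Proof.* Work downward from the root. Let $G_I\succeq0$ be the restriction to $I\times I$ of $\sum_{I'\supsetneq I}A_{I'}$, and let $t_\pm$ be the traces of its two diagonal blocks. Put $B=J_{I_-I_+}$. This is a submatrix of a cut block, so $\|B\|_*\le N(J)$.

If $t_-t_+=0$, then $G_I$ is block diagonal, and we set $A_I=\widehat B$. Otherwise set
$$A_I=\widehat B+\Theta G_I\Theta,\qquad\Theta=\operatorname{diag}(a\,\mathrm{Id},\,-a^{-1}\mathrm{Id}),\qquad a^2=t_+/t_-.$$
In both cases the cross block of $G_I+A_I$ equals $B$. Descendants of $I$ do not change that block, so $\sum_IA_I-J$ is diagonal.

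In the second case,
$$(1+a^2)t_-=(1+a^{-2})t_+=\operatorname{tr}(\Theta G_I\Theta)=\operatorname{tr}G_I.$$
So in both cases $\operatorname{tr}G_{I_\pm}\le\operatorname{tr}G_I+N(J)$ and $\operatorname{tr}A_I\le\operatorname{tr}G_I+2N(J)$. Internal nodes have depth at most $D-1$, which gives the bound. □

Attach a field (3) to each $A_I$. The spins can then be produced in a depth-first traversal that holds only the fields on the current branch. Each field can be replaced by an index into a codebook, at a cost of $O(\operatorname{tr}A_I+\log(n/\varepsilon))$ bits. A branch has at most $D$ internal nodes. Appendix B carries this out and proves the upper bound in (1).

## 4 The converse: one quadratic test for all cuts

Given the states at its two ends, an interval of output is independent of the rest of the run. This makes centered quadratic statistics at different nodes orthogonal, so their errors add in squares. The next statement uses this without any regularity assumption on the generator's own law.

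**Proposition 6** (Quadratic tests). *Let $X\sim P$ be any random vector in $\{-1,+1\}^n$, and let $\mathcal I$ be a set of internal nodes. For each child $H$ of a node in $\mathcal I$, let $Y_H$ be a vector-valued function of $X_H$. Assume that, for some $\kappa\in(0,1]$ and $\rho\ge0$,*
$$\mathbb E\exp\{\kappa Y_H^\top AY_H\}\le\exp\{\operatorname{tr}A+\rho\}\qquad(0\preceq A\preceq\mathrm{Id}). \tag{4}$$
*For matrices $W_I$, put*
$$T=\sum_{I\in\mathcal I}Y_{I_-}^\top W_IY_{I_+},\qquad F^2=\sum_I\|W_I\|_F^2,\qquad M=\sum_I\|W_I\|.$$
*Suppose $T=\theta+\xi$, where the random variables $\theta,\xi$ may use auxiliary randomness and satisfy $\theta\ge\theta_0\ge0$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le V^2$. If a generator of width $K$ has error at most $\varepsilon$, and $\eta>0$ satisfies $\varepsilon'=\varepsilon+\eta<1$, then*
$$(1-\varepsilon')\theta_0\le C_\kappa\Big[\sqrt{\varepsilon'}\,(F+V)+M\Big(\rho+\log\frac{nK}\eta\Big)\Big]. \tag{5}$$

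Such tests see covariances. To return to the interaction matrix we need a comparison that holds throughout $\mathcal J_\gamma$.

**Proposition 7** (Couplings and covariances). *Let $J\in\mathcal J_\gamma$ and let $\Sigma$ be the covariance of $P_J$. The following hold with constants depending only on $\gamma$.*

*(i) For every partition $(L,R)$ of the coordinates, $c\|J_{LR}\|_*\le\|\Sigma_{LR}\|_*\le C\|J_{LR}\|_*$.*

*(ii) If $\Sigma'$ is symmetric with unit diagonal and $\delta=\|\Sigma'-\Sigma\|_F\le c$, then $\Sigma'$ is the covariance of $P_{J'}$ for some $J'\in\mathcal J_{\gamma/2}$ with $\|J'-J\|_F\le C\delta$.*

Appendices C and D prove these propositions.

**Lower bound in Theorem 2.** Let $K=K_\varepsilon(P_J)$ and $\ell=\log(nK/\varepsilon)$, with $\varepsilon\le1/4$. Apply Proposition 6 to all internal nodes, with $Y_H=X_H$, $\theta=\mathbb ET$ and $\eta=\varepsilon$. Lemma 8 in Appendix A gives (4) with $\kappa=\gamma/4$ and $\rho=0$, and it gives $V\le CF$. For every family $(W_I)$, therefore,
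$$\sum_I\langle W_I,\Sigma_{I_-I_+}\rangle\le C\sqrt\varepsilon\,\Big(\sum_I\|W_I\|_F^2\Big)^{1/2}+C\ell\sum_I\|W_I\|.$$
The inequality is trivial when its left side is negative.

The right side is the support function of the compact convex set
$$\Big\{(E_I+U_I)_I:\ \sum_I\|E_I\|_F^2\le C^2\varepsilon,\quad\max_I\|U_I\|_*\le C\ell\Big\}.$$
By separation, $(\Sigma_{I_-I_+})_I$ belongs to this set. Let $\Sigma'$ be the symmetric unit-diagonal matrix with blocks $U_I$. Then $\|\Sigma'-\Sigma\|_F\le C\sqrt\varepsilon$.

The block at cut $t$ is a sum of zero-padded submatrices of those $U_I$ for which $I$ contains both $t$ and $t+1$. There are at most $D$ such nodes, so $N(\Sigma')\le CD\ell$. For $\varepsilon\le\varepsilon_0$, Proposition 7(ii) supplies $J'$ with covariance $\Sigma'$. Part (i), applied to $J'$, gives
$$N_{C\sqrt\varepsilon}(J)\le N(J')\le CD\ell .$$
This rearranges to the lower bound in (1). □

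## 5 Dilution is expensive; single cuts can hide the cost

The diluted interaction is a Curie–Weiss matrix plus a disorder matrix of norm $\lambda\asymp(np)^{-1/2}$. One scalar field removes the Curie–Weiss part, and with it the phase transition. The remainder is a high-temperature model in a bounded uniform field, with order $n$ modes of strength $\lambda$. Its memory is of order $n\lambda$. Appendix E proves this, and hence Theorem 3, without logarithmic losses.

*Proof of Corollary 4.* Let $J_s$ collect the blocks of half-length $s$. Each such block has $s$ singular values equal to $a_\sigma s^{1/2-\sigma}$, and $\|J_s\|_F^2=a_\sigma^2ns^{1-2\sigma}$. Summing operator norms gives $\|J\|\le1/4$, so $J\in\mathcal J_{1/2}$. Fix $\delta>0$ and put $s_*=\min\{n,n^{1/(2\sigma-1)}\}$.

Deleting the levels $s>C_\delta s_*$ changes $J$ by at most $\delta$ in Frobenius norm. A cut meets at most one block of each remaining level. Hence $N_\delta(J)=O(s_*^{3/2-\sigma})$.

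Conversely, for large $n$ there is a level $s\asymp s_*$ with $\|J_s\|_F\ge2\delta$. If $\|J'-J\|_F\le\delta$, then
$$\tfrac12a_\sigma^2ns^{1-2\sigma}\le\langle J_s,J'\rangle\le\frac ns\,a_\sigma s^{1/2-\sigma}N(J').$$
Thus $N_\delta(J)\asymp s_*^{3/2-\sigma}=n^\alpha$, and Theorem 2 applies.

Now let $\sigma>1$ and fix a cut. The couplings crossing it at levels $s>s_0$ have squared Frobenius norm $O(s_0^{2-2\sigma})$. By Lemma 8(e), deleting them costs at most $\varepsilon$ for a suitable $s_0=O_{\sigma,\varepsilon}(1)$. The remaining crossing couplings involve at most $2s_0$ spins. Conditioning on these spins makes the two sides independent. □

## 6 Discussion and Limitations

In the diluted model the mutual information is $O(1/p+\log n)$ while the memory is of order $\sqrt{n/p}$. In the hierarchical model with $\sigma>1$, even the best approximation of each cut separately misses the cost. The quantity $N_\delta$ accounts for both effects, through the trace norm and through its shared perturbation budget.

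Theorem 2 is restricted to zero field, spectral width below one, and small error. Its two sides use different smoothing radii, and it does not resolve memory below polylogarithmic size. In particular it does not recover the $O(1)$ bound for the subcritical Curie–Weiss model. Theorem 3 determines the order but not the leading constant. The codebooks are obtained by a probabilistic argument and may be very large, so the upper bounds say nothing about running time.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked or independently refereed. No claim depends on a numerical experiment.

## A HIGH-TEMPERATURE ESTIMATES

Call $P_{J,b}$ *$\gamma$-regular* if $J$ has spectral width at most $1-\gamma$. Both $b$ and the diagonal of $J$ are arbitrary. In Appendices A, B and D, constants depend only on $\gamma$.

Theorem 1 of Eldan et al. (2022) states that, for $0\preceq J\prec\mathrm{Id}$ and any field,
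$$(1-\|J\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X_j,\ j\ne i).$$
Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. After shifting $J$ by a multiple of the identity, we find that every $\gamma$-regular law satisfies
$$\operatorname{Var}f\le\gamma^{-1}\sum_i\mathbb E(\partial_if)^2. \tag{6}$$

**Lemma 8.** *Let $X\sim P_{J,b}$ be $\gamma$-regular, with mean $m$ and covariance $\Sigma$. Put $\bar X=X-m$.*

*(a) $\|\Sigma\|\le1/\gamma$, and $\mathbb Ee^{u^\top\bar X}\le e^{|u|^2/(2\gamma)}$ for all $u$.*

*(b) $\operatorname{Var}(\bar X^\top W\bar X)\le4\gamma^{-2}\|W\|_F^2$ for every matrix $W$.*

*(c) $\mathbb E\exp\{\frac\gamma4\bar X^\top A\bar X\}\le\exp\{\frac12\operatorname{tr}A\}$ for $0\preceq A\preceq\mathrm{Id}$.*

*(d) If $b=0$, then $\Sigma\succeq c\,\mathrm{Id}$, and $\operatorname{Var}(X^\top WX)\ge c\|W\|_F^2$ for symmetric zero-diagonal $W$.*

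*(e) Let $J\in\mathcal J_\gamma$, and let $J'$ be symmetric with zero diagonal and $\delta=\|J'-J\|_F\le\gamma/4$. Then $J'\in\mathcal J_{\gamma/2}$ and $\mathrm{TV}(P_J,P_{J'})\le C\delta$.*

*Proof.* (a) Apply (6) to linear functions. The Hessian of the log moment generating function is the covariance of another $\gamma$-regular law, which gives the second claim.

(b) We may symmetrize $W$. The $i$th derivative of the form is $2\sum_{j\ne i}W_{ij}\bar X_j-2W_{ii}m_i$. By (a), its second moment is at most $4\gamma^{-1}\sum_jW_{ij}^2$. Now use (6).

(c) For a standard Gaussian $g$, the left side equals $\mathbb E\exp\{\sqrt{\gamma/2}\,g^\top A^{1/2}\bar X\}$. By (a), this is at most
$$\mathbb Ee^{g^\top Ag/4}=\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.$$

(d) Use (3) with $A=J-\lambda_{\min}(J)\mathrm{Id}$. Given $y=A^{1/2}z$, the spins are independent with variances $v_i=\operatorname{sech}^2y_i$. Since $\mathbb Ey_i^2\le1+1/\gamma$, Markov's inequality bounds $|y_i|$ and $|y_j|$ simultaneously by a constant with probability at least $1/2$. Thus $\mathbb Ev_i\ge\mathbb Ev_iv_j\ge c$.

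The conditional covariance is $\operatorname{diag}(v_i)$. The conditional variance of $X^\top WX$ is at least that of its degree-two orthogonal component, which is $4\sum_{i<j}W_{ij}^2v_iv_j$. Averaging proves both claims.

(e) Along the segment from $J$ to $J'$, the spectral width changes by at most $2\delta$. The derivative of the law along this segment is the law multiplied by the centered version of $\frac12x^\top(J'-J)x$. By (b), that derivative has $\ell^1$ norm at most $C\delta$. □

## B THE CODEBOOK GENERATOR

### B.1 SOFT COVERING

**Lemma 9.** *Let $X$ take finitely many values, and let $\imath=\log[p(X\mid z)/p(X)]$ be the information density of a pair $(z,X)$. For independent copies $z^1,\dots,z^k$ of $z$ and any $\tau$,*
$$\mathbb E\,\mathrm{TV}\Big(\frac1k\sum_jp(\cdot\mid z^j),\,p\Big)\le\Pr(\imath>\tau)+\tfrac12\sqrt{e^\tau/k}.$$

*Proof.* Split $p(x\mid z)$ according to whether it exceeds $e^\tau p(x)$. The part that does contributes at most $\Pr(\imath>\tau)$. The empirical average of the other part has variance at most $e^\tau p(x)^2/k$ at $x$. Sum the standard deviations over $x$. □

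We use two tail bounds, both instances of Markov's inequality. If $z$ has density $p$ and $q$ is any density, then
$$\Pr\{\log(q(z)/p(z))>v\}\le e^{-v}. \tag{7}$$
If $G$ is a centered Gaussian variable of variance at most $s^2$, then
$$\Pr\{G>s^2/2+v\}\le e^{-v}. \tag{8}$$

### B.2 THE COST OF ONE FIELD

Choose $J'$ attaining $N_{c\varepsilon}(J)$. For small $c$, Lemma 8(e) gives $J'\in\mathcal J_{\gamma/2}$ and $\mathrm{TV}(P_J,P_{J'})\le\varepsilon/2$. Let $A_I$ be the matrices of Lemma 5 for $J'$.

Draw $X\sim P_{J'}$ and set $z_I=A_I^{1/2}X_I+g_I$, with independent standard Gaussians $g_I\in\mathbb R^I$. The quadratic terms in $x$ cancel, so the joint density is proportional to
$$\prod_I\exp\{-\tfrac12|z_I|^2+z_I^\top A_I^{1/2}x_I\}.$$
Let $\zeta_I$ list the fields at the strict ancestors of $I$. Given $\zeta_I$, the spins and fields in the subtree of $I$ are independent of the others. Hence the joint law can be sampled downward: draw $z_I$ from $p(\cdot\mid\zeta_I)$ at an internal node, and draw the spin given its ancestors' fields at a leaf.

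Fix $I$ and drop the subscript on $A$, $z$, $g$ and $\zeta$. Let $\phi$ be the standard Gaussian density. The information density of $(z,X_I)$, conditionally on $\zeta$, is $\imath=\log[\phi(g)/p(z\mid\zeta)]$.

Let $q$ be the density of $\mathcal N(0,\mathrm{Id}+A)$, and put $\widetilde A=A(\mathrm{Id}+A)^{-1}$. Expanding the squares gives
$$\log\frac{\phi(g)}{q(z)}\le\tfrac12\operatorname{tr}A+\tfrac12X_I^\top\widetilde AX_I+X_I^\top A^{1/2}(\mathrm{Id}+A)^{-1}g.$$
Given $X$, the last term is Gaussian with variance at most $X_I^\top\widetilde AX_I$. Also $0\preceq\widetilde A\preceq\mathrm{Id}$ and $\operatorname{tr}\widetilde A\le\operatorname{tr}A$. Lemma 8(c), the bound (8), and (7) applied conditionally on $\zeta$ yield
$$\Pr\{\imath>C(\operatorname{tr}A+v)\}\le3e^{-v}\qquad(v>0).$$

Take $v=\log(8n/\varepsilon)$ and $k_I=\lceil\exp\{C(\operatorname{tr}A_I+v)+2v\}\rceil$. Apply Lemma 9 conditionally on $\zeta_I$ and average. Replacing $z_I$ by a uniform choice among $k_I$ independent draws then changes the conditional law of $X_I$ by at most $4e^{-v}$ in expectation.

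### B.3 ASSEMBLING THE GENERATOR

Construct codebooks from the root downward. For each internal node $I$ and each tuple of indices at its strict ancestors, draw $k_I$ independent codewords from $p(\cdot\mid\zeta_I)$, where $\zeta_I$ consists of the codewords selected by that tuple. The modified sampler picks a uniform index at each internal node and uses the corresponding codeword.

Pass from the exact sampler to the modified one by switching one node at a time, ancestors first. When $I$ is switched, $X_I$ is independent of the other spins given the ancestors' indices, both before and after the switch. Only its conditional law changes. For a fixed tuple of indices, the ancestors' codewords have exactly the law of $\zeta_I$ over the choice of codebooks. So this switch costs at most $4e^{-v}$ in expectation. There are $n-1$ switches, and some choice of codebooks has total error at most $\varepsilon/2$.

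Fix that choice and emit the leaves from left to right. An index is drawn at the first spin of its interval and discarded after the last. The state $S_t$ consists of the indices of the nodes containing both $t$ and $t+1$. Its number of values has logarithm at most
$$D\max_I\log k_I\le CD\big(DN_{c\varepsilon}(J)+\log(n/\varepsilon)\big).$$
This proves the upper bound in (1). □

## C PROOF OF THE QUADRATIC-TEST INEQUALITY

Let $(X',S)$ be a run of the generator, coupled with $(X,\theta,\xi)$ so that $\Pr(X\ne X')\le\varepsilon$. Put
$$\Lambda=6nK^2/\eta,\qquad\ell=\rho+2\log\Lambda\ge1.$$

### C.1 TRUNCATING THE CONDITIONAL LAWS

For a child interval $H=\{a+1,\dots,b\}$, let $e_H=(S_a,S_b)$. This pair takes at most $K^2$ values. Given $e_H=e$, the block $X'_H$ has some law $q_{H,e}$. It is then independent of the outputs outside $H$ and of the states at times at most $a$ or at least $b$.

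Let $P_H$ be the marginal of $P$ on $H$, and define
$$G_{H,e}=\{x:q_{H,e}(x)\le\Lambda P_H(x)\}.$$
The complement has $P_H$-mass at most $1/\Lambda$. There are fewer than $2n$ child intervals. Thus, except with probability $2nK^2/\Lambda$, we have $X_H\in G_{H,e}$ for all $H$ and $e$.

Call $(H,e)$ *heavy* if $q_{H,e}(G_{H,e})\ge1/\Lambda$. The probability that, for some $H$, the pair $(H,e_H)$ is not heavy while $X'_H\in G_{H,e_H}$ is at most $2n/\Lambda$.

For a heavy pair, let $\mu=q_{H,e}(\cdot\mid G_{H,e})$. Then $\mu\le\Lambda^2P_H$. Jensen's inequality and (4) give
$$\mathbb E_\mu Y_H^\top AY_H\le\kappa^{-1}(\operatorname{tr}A+\ell)\qquad(0\preceq A\preceq\mathrm{Id}).$$
Let $m_{H,e}=\mathbb E_\mu Y_H$. Take $A$ first to be a rank-one projection, and then the spectral projection of $\mathbb E_\mu Y_HY_H^\top$ onto its eigenvalues above $1/\kappa$. We obtain
$$|m_{H,e}|^2\le2\ell/\kappa,\qquad\mathbb E_\mu Y_HY_H^\top\preceq\kappa^{-1}(\mathrm{Id}+\Gamma_{H,e}), \tag{9}$$
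where $\Gamma_{H,e}\succeq0$ and $\operatorname{tr}\Gamma_{H,e}\le\ell$. For other pairs put $m_{H,e}=0$ and $\Gamma_{H,e}=0$.

### C.2 AN ORTHOGONAL SUM

Define
$$U_H=\big(Y_H(X'_H)-m_{H,e_H}\big)\,\mathbf 1\{(H,e_H)\text{ heavy},\ X'_H\in G_{H,e_H}\},\qquad Z=\sum_{I\in\mathcal I}U_{I_-}^\top W_IU_{I_+}.$$
The vector $U_H$ has mean zero conditionally on $e_H$ and on all $U_{H'}$ with $H'$ disjoint from $H$. Hence $\mathbb EZ=0$.

For two distinct nodes, one of their four children is disjoint from the other three. Indeed, if one node contains the other, take the child of the larger node that avoids the smaller one. If the nodes are disjoint, take any child. It follows that the summands of $Z$ are orthogonal.

Given $e_{I_-}$ and $e_{I_+}$, the vectors $U_{I_-}$ and $U_{I_+}$ are independent. Their second-moment matrices obey the bound in (9), since centering and truncation only decrease them. The conditional second moment of the summand at $I$ is therefore at most
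$$\kappa^{-2}\operatorname{tr}\big[W_I^\top(\mathrm{Id}+\Gamma_-)W_I(\mathrm{Id}+\Gamma_+)\big]\le\kappa^{-2}\big(\|W_I\|_F^2+3\ell^2\|W_I\|^2\big).$$
Consequently
$$(\mathbb EZ^2)^{1/2}\le\kappa^{-1}(F+2\ell M). \tag{10}$$

### C.3 COMPARISON WITH THE TARGET

For a fixed unit vector $u$, condition (4) gives $\Pr\{(u^\top Y_H)^2>2\ell/\kappa\}\le1/\Lambda$ under $P$. Apply this to $Y_{I_+}$ in each direction $W_I^\top m_{I_-,e}$, and to $Y_{I_-}$ in each direction $W_Im_{I_+,e}$. There are at most $2nK^2$ such directions, and they are deterministic.

Let $\mathcal G$ be the event that $X=X'$ and that none of the exceptional events in this appendix occurs. Its probability is at least $1-\varepsilon-6nK^2/\Lambda=1-\varepsilon'$. On $\mathcal G$, every indicator in the definition of $U_H$ equals one. Writing $m_\pm$ for the realized means at $I_\pm$, we get
$$|T-Z|=\Big|\sum_I\big(m_-^\top W_IY_{I_+}+Y_{I_-}^\top W_Im_+-m_-^\top W_Im_+\big)\Big|\le6\ell M/\kappa .$$
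Since $\theta=T-\xi$ and $Z-\xi$ has mean zero,
$$(1-\varepsilon')\theta_0\le\mathbb E[\theta\mathbf 1_{\mathcal G}]\le-\mathbb E[(Z-\xi)\mathbf 1_{\mathcal G^c}]+6\ell M/\kappa .$$
Cauchy–Schwarz and (10) now give (5). □

## D COUPLINGS AND COVARIANCES

We repeatedly use $\|\mathbb E\,UV^\top\|_*\le(\mathbb E|U|^2\,\mathbb E|V|^2)^{1/2}$ for random vectors $U,V$.

### D.1 THE UPPER COMPARISON

**Lemma 10.** *Every $\gamma$-regular law $P_{J,b}$ satisfies $\|\Sigma_{LR}\|_*\le C\|J_{LR}\|_*$ for each partition $(L,R)$.*

*Proof.* Put $B=J_{LR}$ and use (3) with $A=\widehat B$. Given $z$, the two sides are independent. Hence
$$\Sigma_{LR}=\mathbb E\big[\mathbb E(\bar X_L\mid z)\,\mathbb E(\bar X_R\mid z)^\top\big],\qquad\|\Sigma_{LR}\|_*\le\mathbb E|\mathbb E(\bar X\mid z)|^2.$$
Lemma 8(a) and the variational formula for relative entropy give $|\mathbb E_\mu\bar X|^2\le(2/\gamma)D_{\rm KL}(\mu\|P_{J,b})$ for every law $\mu$. The last expectation is therefore at most $(2/\gamma)I(X;z)$. The Gaussian channel bound gives $I(X;z)\le\frac12\operatorname{tr}(\widehat B\Sigma)\le\|B\|_*/\gamma$. □

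### D.2 LINEAR RESPONSE IN TRACE NORM

**Lemma 11.** *Let $J\in\mathcal J_\gamma$, $X\sim P_J$, and $A\succeq0$ with $\|A\|\le a\le\gamma/4$. For $z$ as in (3), put $\Sigma(z)=\operatorname{Cov}(X\mid z)$ and $\bar\Sigma=\mathbb E\Sigma(z)$. Then*
$$\|\Sigma-\bar\Sigma\|\le Ca,\qquad\|\Sigma-\bar\Sigma-\bar\Sigma A\bar\Sigma\|_*\le C\sqrt a\,\operatorname{tr}A.$$

*Proof.* The conditional laws are $\gamma/2$-regular, so $\|\Sigma(z)\|\le2/\gamma$. The negative log density of $z$ has Hessian
$$\mathrm{Id}-A^{1/2}\Sigma(z)A^{1/2}\succeq\tfrac12\mathrm{Id}.$$
The Brascamp–Lieb (1976) inequality then gives
$$\operatorname{Var}f(z)\le2\,\mathbb E|\nabla f(z)|^2 \tag{11}$$
for smooth Lipschitz $f$.

The map $\varphi(z)=\mathbb E(X\mid z)$ has Jacobian $\Sigma(z)A^{1/2}$, and $\Sigma-\bar\Sigma=\operatorname{Cov}\varphi(z)$. Applying (11) to linear functionals of $\varphi$ proves the first bound.

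Fix a unit vector $u$, and write $\widetilde X=X-\varphi(z)$. The map $z\mapsto\Sigma(z)u$ has Jacobian $\Psi A^{1/2}$, where $\Psi=\mathbb E[\widetilde X\widetilde X^\top(u^\top\widetilde X)\mid z]$. By Lemma 8(a,b), every matrix $W$ satisfies
$$\langle W,\Psi\rangle=\operatorname{Cov}(\widetilde X^\top W\widetilde X,\,u^\top\widetilde X\mid z)\le C\|W\|_F.$$
Thus $\|\Psi\|_F\le C$. Applying (11) to each coordinate gives $\mathbb E|(\Sigma(z)-\bar\Sigma)u|^2\le Ca$.

The remainder $r(z)=\varphi(z)-\bar\Sigma A^{1/2}z$ has mean zero. Apply (11) once more, and sum the preceding estimate over an eigenbasis of $A$:
$$\mathbb E|r|^2\le2\,\mathbb E\|(\Sigma(z)-\bar\Sigma)A^{1/2}\|_F^2\le Ca\operatorname{tr}A.$$

Finally, $\bar\Sigma A^{1/2}z$ has covariance $\bar\Sigma A\bar\Sigma+\bar\Sigma A\Sigma A\bar\Sigma$. Its trace is at most $C\operatorname{tr}A$, and the second term has trace norm at most $Ca\operatorname{tr}A$. In the expansion of $\operatorname{Cov}\varphi$, the terms containing $r$ have trace norm at most $C\sqrt a\operatorname{tr}A$. □

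### D.3 THE LOWER COMPARISON

Lemma 10 gives the upper bound in Proposition 7(i). For the lower bound, split the singular value decomposition of $B=J_{LR}$ as $B=B'+B''$. The singular values in $B'$ exceed a threshold $\tau\le\gamma/8$, and those in $B''$ are at most $\tau$.

**Small singular values.** Apply Lemma 11 with $A=\widehat{B''}$ and $a=2\tau$. The conditional laws have cross block $B'$. Lemma 10 and averaging give $\|\bar\Sigma_{LR}\|_*\le C\|B'\|_*$. Lemma 8(d) and the first bound of Lemma 11 give $\bar\Sigma\succeq c\,\mathrm{Id}$ once $\tau$ is small, with $c$ independent of $\tau$.

The block $(\bar\Sigma A\bar\Sigma)_{LR}$ equals $\bar\Sigma_{LL}B''\bar\Sigma_{RR}$ plus three terms, each containing a factor $\bar\Sigma_{LR}$. Therefore
$$\|\Sigma_{LR}\|_*\ge(c^2-C\sqrt\tau)\|B''\|_*-C\|B'\|_*. \tag{12}$$
Fix $\tau$, depending only on $\gamma$, so that the first coefficient is at least $c^2/2$.

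**Large singular values.** Let $J(s)$ be $J$ with its cross blocks multiplied by $s\in[0,1]$. It is a convex combination of $J$ and the conjugate of $J$ by $\operatorname{diag}(\mathrm{Id}_L,-\mathrm{Id}_R)$. Spectral width is convex, so $J(s)\in\mathcal J_\gamma$.

The mean of $X_L^\top BX_R$ under $P_{J(s)}$ vanishes at $s=0$, and its derivative in $s$ is its variance. By Lemma 8(d) and $\|B\|\le1$,
$$c\tau\|B'\|_*\le c\|B\|_F^2\le\langle B,\Sigma_{LR}\rangle\le\|\Sigma_{LR}\|_*.$$
Together with (12), this bounds both $\|B'\|_*$ and $\|B''\|_*$ by $C\|\Sigma_{LR}\|_*$. Part (i) follows. □

### D.4 MATCHING A NEARBY COVARIANCE

For symmetric zero-diagonal $J'$, put
$$f(J')=\log\sum_xe^{x^\top J'x/2}-\tfrac12\langle\Sigma',J'\rangle.$$
Its gradient at $J$ has norm $\delta/2$. On the Frobenius ball of radius $\gamma/4$ about $J$, Lemma 8(d,e) bounds its second derivative in a direction $W$ below by $c_0\|W\|_F^2$.

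We may assume $\delta>0$. For small $\delta$, the radius $2\delta/c_0$ is at most $\gamma/4$, and $f>f(J)$ on the sphere of that radius. Hence $f$ has a minimizer $J'$ inside that sphere. Stationarity says that $\mathbb E_{P_{J'}}X_iX_j=\Sigma'_{ij}$ for $i\ne j$. This proves Proposition 7(ii). □

## E THE DILUTED MODEL AT EVERY TEMPERATURE

Constants in this appendix may depend on $\beta$ and $p_0$.

### E.1 THE GRAPH EVENT

Write
$$J=\tfrac\beta n(\mathbf 1\mathbf 1^\top-\mathrm{Id})+\Delta,$$
so that $\Delta=J-\mathbb EJ$ has zero diagonal. When $np\ge\log n$, the centered adjacency matrix has norm at most $C_0\sqrt{np}$ with probability at least $1-1/n$, for an absolute constant $C_0$ (Lei and Rinaldo, 2015, Theorem 5.2). We work on this event, where
$$\|\Delta\|\le\lambda:=C_0\beta/\sqrt{np}\to0 .$$
We take $n$ large enough that $\lambda\le1/4$.

The same norm bound shows that, for large $n$, every bisection $(L,R)$ is crossed by at least $pn^2/8$ edges. Each edge gives an entry $\beta(1-p)/(np)$ of $\Delta$. Thus
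$$\|\Delta_{LR}\|_F^2\ge c_1n\lambda^2. \tag{13}$$
Both properties are invariant under reordering, and they are all that we use about the graph. Note that $n\lambda=C_0\beta\sqrt{n/p}$.

Let $z_0=\sqrt{\beta/n}\sum_iX_i+g_0$, with $g_0$ an independent standard Gaussian. By (3), the law of $X$ given $z_0$ is $P_{\Delta,b\mathbf 1}$, where $b=\sqrt{\beta/n}\,z_0$. This law is $1/2$-regular.

### E.2 UPPER BOUND AND MUTUAL INFORMATION

Let $z_1=(\Delta+\lambda\,\mathrm{Id})^{1/2}X+g_1$, with another independent Gaussian $g_1$. Given $(z_0,z_1)$, the spins are independent.

As a reference density, give $z_1$ the standard Gaussian law and, independently, give $z_0$ the uniform mixture of its $n+1$ possible conditional laws given $X$. Since $X^\top(\Delta+\lambda\,\mathrm{Id})X\le2\lambda n$, the bounds (7) and (8) show that
$$\imath\le\log(n+1)+2\lambda n+2v$$
except with probability $2e^{-v}$. Lemma 9, with $v=\log(3/\varepsilon)$, gives a mixture of $\lceil(n+1)e^{2\lambda n+4v}\rceil$ product laws within $\varepsilon$ of $P_J$. A generator that retains the mixture index proves the upper bound in (2).

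For any partition $(L,R)$,
$$I(X_L;X_R)\le I(X;z_0)+I(X_L;X_R\mid z_0),$$
and the first term is at most $\log(n+1)$. For fixed $z_0$, multiply the cross blocks of $\Delta$ by $s\in[0,1]$. The resulting laws are $1/2$-regular, and the law at $s=0$ is independent across the cut. The conditional information is at most the relative entropy of the law at $s=1$ from the law at $s=0$. By (6), this equals
$$\int_0^1s\operatorname{Var}_s(X_L^\top\Delta_{LR}X_R)\,ds\le n\lambda^2=O(1/p).$$

### E.3 THE CONDITIONAL COVARIANCE

Fix $b$ with $|b|\le\beta+1$. Let $X\sim P_{\Delta,b\mathbf 1}$ have mean $m$ and covariance $\Sigma$. Put $h=\Delta X$ and $v_b=\operatorname{sech}^2b\ge c$. Since $m_i=\mathbb E\tanh(b+h_i)$,
$$|m-(\tanh b)\mathbf 1|\le\lambda\sqrt n. \tag{14}$$

Write $\tanh(b+s)=\tanh b+v_bs+r(s)$, so that $|r'(s)|\le|s|$. For $i\ne j$, conditioning on the spins other than $X_i$ gives
$$\Sigma_{ij}=v_b(\Delta\Sigma)_{ij}+\Xi_{ij},\qquad\Xi_{ij}=\operatorname{Cov}(r(h_i),X_j).$$
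Row $i$ of $\Xi$ has squared norm at most $\|\Sigma\|\operatorname{Var}r(h_i)$.

Let $\bar h_i=\mathbb Eh_i$. Lemma 8(a) bounds the second and fourth central moments of $h_i$ by $C\lambda^2$ and $C\lambda^4$. Moreover,
$$|r(h_i)-r(\bar h_i)|\le|h_i-\bar h_i|\big(|\bar h_i|+|h_i-\bar h_i|\big).$$
Hence $\operatorname{Var}r(h_i)\le C\lambda^2(\bar h_i^2+\lambda^2)$. As $\sum_i\bar h_i^2\le\lambda^2n$, we obtain $\|\Xi\|_F\le C\lambda^2\sqrt n$.

It follows that the off-diagonal part of $\Sigma$ has Frobenius norm at most $C\lambda\sqrt n$. The diagonal entries are $1-m_i^2$, so (14) gives $\|\Sigma-v_b\mathrm{Id}\|_F\le C\lambda\sqrt n$. Substituting this into $v_b\Delta\Sigma$ yields, for every partition,
$$\|\Sigma_{LR}-v_b^2\Delta_{LR}\|_F\le C\lambda^2\sqrt n. \tag{15}$$

### E.4 LOWER BOUND

Let $P'$ be the law of $X$ conditioned on $|b|\le\beta+1$. This event contains $\{|g_0|\le\sqrt{n/\beta}\}$, so $\mathrm{TV}(P_J,P')=o(1)$.

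Let $L,R$ be the children of the root, and let $\Pi_L,\Pi_R$ project orthogonally to the constant vectors on these sets. Apply Proposition 6 to $P'$ at the root alone, with
$$Y_L=\Pi_LX_L,\qquad Y_R=\Pi_RX_R,\qquad W=\Delta_{LR}.$$
Then $F\le\lambda\sqrt n$ and $M\le\lambda$.

By (14), the conditional means of $Y_L$ and $Y_R$ given $b$ have length at most $\lambda\sqrt n$. For $0\preceq A\preceq\mathrm{Id}$, the form $Y_L^\top AY_L$ is thus at most twice its conditionally centered version plus $2n\lambda^2$, and likewise for $Y_R$. Lemma 8(c), averaged over $b$, gives (4) with $\kappa=1/16$ and $\rho=n\lambda^2$.

Put $\widetilde W=\Pi_LW\Pi_R$. Each projection removes at most $\lambda^2$ from the squared Frobenius norm, so
$$\langle\widetilde W,\Delta_{LR}\rangle=\|\widetilde W\|_F^2\ge\|W\|_F^2-2\lambda^2.$$
By (13)–(15), for large $n$,
$$\theta:=\mathbb E(T\mid b)=\langle\widetilde W,\Sigma_{LR}\rangle+m_L^\top\widetilde Wm_R\ge v_b^2(c_1n-2)\lambda^2-Cn\lambda^3\ge c_2n\lambda^2 .$$
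Expanding $T$ about the conditional means and using Lemma 8(a,b) gives $\operatorname{Var}(T\mid b)\le Cn\lambda^2$. We may therefore take $\theta_0=c_2n\lambda^2$ and $V=C\lambda\sqrt n$.

Fix $\varepsilon'\in(\varepsilon,1)$. For large $n$, a generator within $\varepsilon$ of $P_J$ is within $(\varepsilon+\varepsilon')/2$ of $P'$. Use (5) with $\eta=(\varepsilon'-\varepsilon)/2$ and divide by $\lambda$:
$$\log K\ge c(1-\varepsilon')n\lambda-C\sqrt{\varepsilon'n}-n\lambda^2-\log(n/\eta).$$
The last two terms are $o(n\lambda)$.

Since $n\lambda\ge C_0\beta\sqrt n$, the second term is at most half of the first when $\varepsilon'$ is a sufficiently small constant, which we call $2\varepsilon_1$. If $p\to0$, the second term is $o(n\lambda)$ for every fixed $\varepsilon'<1$. In both cases $\log K\ge c\sqrt{n/p}$, with $c$ depending only on $\beta,p_0,\varepsilon$. This completes the proof of Theorem 3. □
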